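# Input Shaping for Brayton–Moser Systems without Averaging or Differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input shaping is a passivity-based method for regulating switched RLC (s–RLC) circuits whose steady-state duty cycle is known. Its convergence theorem concerns the average model, requires time derivatives of the measurements, and does not keep the duty cycle in $[0,1]$. We show that the Krasovskii storage function, evaluated on one-period moving averages, satisfies an exact dissipation inequality for the circuit with binary switches. This leads to a derivative-free switching rule with a guaranteed dwell time. Suppose that the damping hypotheses of the original theorem hold on the admissible duty range. Then, for every switching period, all positive gains and any number of switches, every solution converges exponentially to a periodic orbit with the prescribed duty cycle. A companion controller gives exact voltage regulation for the average model. We also treat linear circuits with little or no damping. For elementary switches, a nondegenerate steady state, and a switching frequency above four times the natural frequencies, we obtain a necessary and sufficient condition for global convergence. It is satisfied by the lossless buck, boost and buck–boost converters.

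## I. Introduction

Passivity allows one to control a circuit while knowing few of its parameters. For circuits in Brayton–Moser form [2], Kosaraju, Cucuzzella, Scherpen and Pasumarthy [1] use the Krasovskii storage function $\frac12\dot x^\top M\dot x$. Here $x$ collects the currents and voltages, and $M$ the inductances and capacitances. They show that the average model of an s–RLC circuit is passive from $\dot u$ to $g(x)^\top\dot x$, where $u$ is the duty cycle and $g$ the input vector. Their main result [1, Theorem 4] concerns the *input shaping* controller

$$k_d\dot u=-k_i(u-\bar u)-g(x)^\top\dot x. \tag{1}$$

It asserts convergence to the operating point with duty cycle $\bar u$, for all positive gains, if the resistance or conductance matrix is positive definite and certain rank conditions hold.

The method was extended to nonlinear systems in [3], with local stability under a detectability assumption. It was applied to boost converter networks in [4], where a differentiator is suggested for obtaining $\dot x$. The closest work to ours is the sampled-data theory of Kawano, Moreschini and Cucuzzella [5]. They replace derivatives by differences and show that, in discrete time, incremental passivity implies Krasovskii passivity. Their converter model is the implicit midpoint discretization of the average model, and their nonlocal convergence theorem for nonlinear systems assumes a compact invariant set.

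Other approaches use more information about the circuit. The PID controllers of [6] act on the average model and need the equilibrium state for exact regulation. Limit cycles of switched affine systems are stabilized globally in [7] using the system matrices. The uncertain case in [8] uses a model of the uncertainty and gives convergence to a set. Comparing the state with its value one period earlier is the idea of Pyragas [9]; see also [10]. It was applied to the buck converter, with a local analysis, in [11].

### A. Motivation and Main Contributions

A physical switch takes only the values $0$ and $1$, and $\dot x$ jumps at each commutation. A theorem on the average model therefore gives no global guarantee at a fixed switching frequency. We obtain such a guarantee, and we retain the main advantage of (1): the controller knows only $\bar u$ and $g$, and its gains are free. The contributions are the following.

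1. We propose a switching rule that uses no derivatives, respects prescribed duty limits and has a dwell time. For linear circuits it reproduces (1), up to a barrier at the duty limits, as the switching period tends to zero (Propositions 2 and 3).
2. Under the damping hypotheses of [1, Theorem 4], imposed on the duty range, every solution of the switched circuit converges exponentially to a periodic orbit with duty cycle $\bar u$. This holds for every period and any number of switches. If both the resistance and conductance matrices are positive definite, monotone nonlinear resistors and ideal diodes are allowed (Theorem 1).
3. For the average model, we obtain the conclusion of [1, Theorem 4] without derivatives, within the duty limits, and with an exponential rate (Theorem 2).
4. For linear circuits with elementary switches, under a frequency bound and a nondegeneracy assumption, we replace the damping hypotheses by a necessary and sufficient condition (Theorem 3). This covers circuits that oscillate forever in open loop.

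The exponential rates are uniform on sublevel sets of the storage function. We do not claim a single rate for all initial states.

We borrow the storage function and its shaping from [1], the energy in the increment from [12], and one-period moving averages from the averaging literature [13]. The new ingredients are a modulator that only postpones commutations and the argument that excludes persistent oscillations in Theorem 3.

### B. Outline

Section II describes the circuits and the objective. Section III contains the controllers and their analysis. Section IV and the Appendix treat the converters considered in [1], and Section V concludes.

### C. Notation

We write $|x|$ for the Euclidean norm, $|x|_M^2=x^*Mx$ for $M\ge0$, $\mathbb I$ for the identity matrix and $\mathrm i$ for the imaginary unit. The letter $K$ denotes positive constants that may change from line to line. They may depend on the circuit, the controller and a fixed level $r$ of the storage function, but not on time or on the particular solution. Constants written $K_T$ may also depend on a horizon $T$.

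## II. Preliminaries and Problem Formulation

### A. Switched Electrical Circuits

Consider a circuit with $p$ switches,

$$-L\dot I=RI+\Gamma(q)V-B(q)V_s,\qquad C\dot V=\Gamma(q)^\top I-GV-I_\ell .$$

The matrices $\Gamma$ and $B$ are affine in $q$, while the sources $V_s$ and load currents $I_\ell$ are constant. In the *switched model*, $q(t)\in\{0,1\}^p$. In the *average model*, $q(t)\in[0,1]^p$. Put $x=(I,V)\in\mathbb R^n$ and

$$M=\begin{bmatrix}L&0\\0&C\end{bmatrix},\quad \mathcal R=\begin{bmatrix}R&0\\0&G\end{bmatrix},\quad J(q)=\begin{bmatrix}0&-\Gamma(q)\\ \Gamma(q)^\top&0\end{bmatrix},\quad A(q)=J(q)-\mathcal R .$$

With $b(q)=(B(q)V_s,-I_\ell)$ and an additional term $\mathcal N$ for nonlinear resistors and diodes, the dynamics are

$$M\dot x\in f(x,q)-\mathcal N(x),\qquad f(x,q)=A(q)x+b(q). \tag{2}$$

Let $g(x)=\partial f/\partial q$, with columns $g_j(x)$. This matrix depends only on the topology and on the switched source voltages. The setting of [1, Theorem 4] is the average model with $p=1$, $I_\ell=0$ and $\mathcal N=0$.

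**Assumption 1 (Circuit elements).** The symmetric matrices $M>0$ and $\mathcal R\ge0$ are constant, and $\mathcal N$ is maximal monotone.

Assumption 1 is in force throughout. We use the following fact [14, Ch. III]. In finite dimensions, consider a maximal monotone inclusion perturbed by a term that is measurable and locally bounded in time and Lipschitz in the state. From each point in the closure of the domain it has a unique continuous forward solution, which is locally absolutely continuous after the initial time. This applies to (2) for every measurable $q$. Initial states are always taken in the closure of $\operatorname{dom}\mathcal N$.

Fix $z\in\operatorname{dom}\mathcal N$ and $\nu\in\mathcal N(z)$. Since $J$ is skew-symmetric, $\frac{d}{dt}\frac12|x-z|_M^2\le(x-z)^\top(f(z,q)-\nu)$. Hence, for every input,

$$|x(t)-z|_M\le|x(t_0)-z|_M+K(t-t_0). \tag{3}$$

For two solutions $(x,q)$ and $(x',q')$, the identity $f(x,q)-f(x',q')=A(q')(x-x')+g(x)(q-q')$ gives the incremental energy inequality (cf. [12])

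$$\frac{d}{dt}\tfrac12|x-x'|_M^2\le-|x-x'|_{\mathcal R}^2+(q-q')^\top g(x)^\top(x-x'). \tag{4}$$

Consequently, with $K$ depending on a bound for $x$,

$$|x(t)-x'(t)|_M\le|x(t_0)-x'(t_0)|_M+K\int_{t_0}^t|q-q'|. \tag{5}$$

### B. Periodic Switching

Fix a period $h>0$ and duty limits $0<u_j^-<u_j^+<1$. Let $U=\prod_j(u_j^-,u_j^+)$, with closure $\overline U$.

Let $\mathcal Q$ be the set of measurable $h$-periodic inputs with values in $[0,1]^p$ and mean in $\overline U$. A *pattern* is a binary, right-continuous element of $\mathcal Q$ in which each switch has one pulse per period. Its mean is its *duty cycle*. The set $\mathcal P$ of patterns is compact in $L^1(0,h)$. An *edge* of switch $j$ is a time at which $q_j$ changes. Its *sign* is $s=1$ if $q_j$ falls and $s=-1$ if $q_j$ rises.

If $\mathcal N=0$, differences of solutions with the same input satisfy

$$M\dot\xi=A(q(t))\xi. \tag{6}$$

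An *undamped mode* of $q\in\mathcal Q$, with *angle* $\vartheta\in(-\pi,\pi]$, is a nonzero complex solution of (6) such that $\xi(t+h)=e^{\mathrm i\vartheta}\xi(t)$. Since $\frac{d}{dt}|\xi|_M^2=-2|\xi|_{\mathcal R}^2$, such a mode satisfies $\mathcal R\xi\equiv0$.

**Assumption 2 (Damping).** One of the following conditions holds:

- (i) $R>0$ and $G>0$;
- (ii) $\mathcal N=0$, at least one of $R,G$ is positive definite, and $A(u)$ is nonsingular for all $u\in\overline U$;
- (iii) $\mathcal N=0$ and no pattern has an undamped mode.

**Remark 1 (Comparison of hypotheses).** The alternatives in [1, Theorem 4] are: $R,G>0$; or $R>0$ with $\Gamma(u)$ of full column rank; or $G>0$ with $\Gamma(u)^\top$ of full column rank. The equation $A(u)\xi=0$ forces $\mathcal R\xi=J(u)\xi=0$, so each alternative makes $A(u)$ nonsingular. If one of them holds at the desired duty cycle, then (ii) holds for a suitable box $U$ around it.

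**Lemma 1 (Periodic solutions).**

(a) Under Assumption 2 there are $c,\lambda>0$ such that any two solutions with the same input $q\in\mathcal P$ satisfy

$$|x(t)-x'(t)|\le ce^{-\lambda(t-t_0)}|x(t_0)-x'(t_0)|,\qquad t\ge t_0. \tag{7}$$

Moreover, each $q\in\mathcal P$ has a unique $h$-periodic solution $x_q$. These solutions are uniformly bounded, and every solution with input $q$ on $[t-h,t]$ satisfies

$$|x(t)-x_q(t)|\le K|x(t)-x(t-h)|. \tag{8}$$

In cases (i) and (ii), all of this holds with $\mathcal Q$ in place of $\mathcal P$.

(b) If $\mathcal N=0$ and no pattern has an undamped mode of angle $0$, the statements about $x_q$, including (8), hold on $\mathcal P$.

*Proof.* In case (i), (7) follows from (4).

In case (ii), let $\xi=(\xi_I,\xi_V)$ be an undamped mode of $q\in\mathcal Q$. If $G>0$, then $\xi_V=0$ and $R\xi_I=0$, so $\dot\xi_I=0$. If $R>0$, the same argument applies with the components exchanged. Thus $\xi$ is constant. Averaging $A(q(t))\xi=0$ over a period gives $A(u)\xi=0$ for some $u\in\overline U$, a contradiction. So no element of $\mathcal Q$ has an undamped mode.

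In cases (ii) and (iii), let $\Phi_q$ be the transition matrix of (6) over $[0,h]$. It is nonexpansive for $|\cdot|_M$ and has spectral radius less than one on $\mathcal Q$ and on $\mathcal P$, respectively. Both sets are shift invariant and weakly compact in $L^2(0,h)$. The map $q\mapsto\Phi_q$ is weakly continuous on them. Indeed, the fundamental matrices are uniformly Lipschitz on $[0,h]$, and their uniform limits satisfy the limiting integral equation because $A$ is affine in $q$. The open sets $\{q:\|\Phi_q^N\|_M<1/2\}$ increase with $N$ and cover the compact set in question. One value of $N$ therefore works for all $q$, which gives (7).

Next, apply (7) to $x$ and $x(\cdot-h)$. The successive differences of the functions $x(\cdot+lh)$ decay geometrically. By (5), their limit is an $h$-periodic solution, and it is unique by (7). Summing the differences gives (8). Applying (8) and (3) to the solution with $x(t-h)=z$ bounds $x_q(t)$ uniformly.

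For (b), $(\Phi_q-\mathbb I)^{-1}$ exists and is bounded on $\mathcal P$. The affine period map thus has a unique fixed point, and

$$x(h)-x_q(h)=\Phi_q(\Phi_q-\mathbb I)^{-1}(x(h)-x(0)).$$

Shift invariance gives (8), and boundedness follows as before. ∎

### C. Problem Formulation

**Assumption 3 (Feasibility and available information).** There are $\bar u\in U$ and $\bar x=(\bar I,V^\star)$ with $f(\bar x,\bar u)\in\mathcal N(\bar x)$. The controller knows $\bar u$ and the function $g$. It measures $x$ and can store one period of data.

Assumption 3 is also in force from now on. A circuit switching at finite frequency has a ripple, so the appropriate steady state is a periodic orbit.

**Objective 1 (Regulation of the switched circuit).** For every initial condition there is a pattern $\bar q$ with duty cycle $\bar u$ such that

$$\mathcal E(t):=|x(t)-x_{\bar q}(t)|+\int_{t-h}^t|q-\bar q| \tag{9}$$

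tends to zero exponentially.

The positions of the pulses of $\bar q$ within the period may depend on the initial condition. Proposition 3 compares $x_{\bar q}$ with $\bar x$.

## III. The Proposed Control Approaches

### A. Passivity of the Moving Average

For a solution defined on $[-h,\infty)$, and for $t\ge0$, put

$$u(t)=\frac1h\int_{t-h}^tq,\qquad \eta(t)=\frac{x(t)-x(t-h)}h,\qquad y=g(x)^\top\eta,\qquad S=\tfrac12|\eta|_M^2 . \tag{10}$$

The signal $\eta$ is the derivative of the moving average of $x$, and $S$ is the Krasovskii storage function of that average.

**Proposition 1 (Passivity without averaging error).** For every $h>0$ and every measurable input with values in $[0,1]^p$,

$$\dot S\le-|\eta|_{\mathcal R}^2+\dot u^\top y\quad\text{almost everywhere}. \tag{11}$$

*Proof.* Apply (4) to the solution and its delay by $h$, and use $q(t)-q(t-h)=h\dot u(t)$. ∎

### B. Input Shaping for the Switched Circuit

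Fix $k_d,k_i>0$. Let $\Psi(u)=\sum_j\Psi_j(u_j)$, where $\Psi_j$ is of class $C^2$ on $(u_j^-,u_j^+)$, tends to $+\infty$ at both ends, and satisfies

$$\Psi_j(\bar u_j)=\Psi_j'(\bar u_j)=0,\qquad \Psi_j''\ge k_i .$$

On any prescribed compact subinterval, $\Psi_j$ can be taken equal to $\frac12k_i(u_j-\bar u_j)^2$, the choice made in [1]. The gradient $\nabla\Psi$ is Lipschitz on each sublevel set of $\Psi$, and

$$k_i|u-\bar u|^2\le2\Psi(u)\le|\nabla\Psi(u)|^2/k_i . \tag{12}$$

Given a continuous external input $\mu$, define

$$S_d=S+\Psi(u),\qquad e=y+\nabla\Psi(u)-\mu .$$

On $[-h,0)$ the circuit runs from an arbitrary state under an arbitrary pattern with duty cycle in $U$. For a given switch $j$, let $t_1<t_2$ be the edges of that pattern in $[-h,0)$. The subsequent edges $t_k$ have alternating signs $s_k$ and are given by

$$d_k=t_{k-2}+h,\qquad t_k=\min\Big\{t\ge d_k:\ \frac{k_d}{h^2}(t-d_k)+s_ke_j(t)\ge0\Big\}. \tag{13}$$

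Thus an edge is *due* one period after the previous edge of the same sign. It may then be postponed, by $\delta_k=t_k-d_k$. Postponing a falling edge raises $u_j$, and postponing a rising edge lowers it.

**Remark 2 (Why edges are only postponed).** An edge executed early would keep $\dot u_j$ nonzero for some time afterwards, whatever $y_j$ does. A postponement can be ended as soon as it stops decreasing $S_d$. This is why the rule needs no prediction and no bound on the gains.

**Proposition 2 (Well-posedness and closed-loop passivity).** The closed loop (2), (13) has a unique solution on $[-h,\infty)$, with the following properties.

(a) The duty cycle $u(t)$ remains in $U$. Consecutive edges of switch $j$ satisfy

$$h\min\{u_j^-,1-u_j^+\}<t_k-t_{k-1}<h .$$

(b) The map $\mu\mapsto\dot u$ is passive. More precisely, let $\tau_j(t)=t-d_k$ on the intervals $[d_k,t_k)$ of switch $j$, and $\tau_j(t)=0$ elsewhere. Then

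$$\dot S_d\le-|\eta|_{\mathcal R}^2-\frac{k_d}{h^3}\sum_j\tau_j+\mu^\top\dot u . \tag{14}$$

*Proof.* We construct the solution edge by edge. Suppose that (a) holds up to edge $k-1$ of switch $j$, so that $d_k>t_{k-1}$. For nonnegative $t\in[t_{k-1},d_k)$ we have $q_j(t)=q_j(t-h)$. This follows from $t-h\in[t_{k-3},t_{k-2})$ when $k\ge4$, and from the choice of the initial pattern when $k=3$. Hence $u_j$ is constant on this interval.

From $d_k$ until $\min\{t_k,t_{k-1}+h\}$ we have $\dot u_j=s_k/h$. If the edge were postponed until $t_{k-1}+h$, then $u_j$ would reach $0$ or $1$. Before that, $u_j$ would approach a duty limit, where $s_k\Psi_j'(u_j)\to+\infty$. Meanwhile $y$ and $\mu$ stay bounded, the former by (3). By continuity, the minimum in (13) is therefore attained before $u_j$ reaches the limit.

It follows that $t_{k-2}\le t_k-h<t_{k-1}$. So $t_k-t_{k-1}$ equals $hu_j(t_k)$ if $s_k=1$, and $h(1-u_j(t_k))$ if $s_k=-1$. This proves (a) and excludes accumulation of edges. Simultaneous edges cause no ambiguity, since $e(t)$ does not depend on the value of $q$ at time $t$.

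By (11), $\dot S_d\le-|\eta|_{\mathcal R}^2+\dot u^\top e+\mu^\top\dot u$. On $[d_k,t_k)$ the inequality in (13) fails, so $\dot u_je_j=s_ke_j/h<-k_d\tau_j/h^3$. Elsewhere $\dot u_j=0$. This proves (14). ∎

We record three consequences. First, by continuity of $e$,

$$\delta_k=\frac{h^2}{k_d}\max\{0,-s_ke_j(t_k)\}. \tag{15}$$

Second, let $q^t$ be the $h$-periodic extension of $q|_{[t-h,t)}$. It is a pattern, because this window contains at most two edges of each switch. For $t\le t'\le t+h$, the inputs $q^t$ and $q^{t'}$ differ only on $[t,t')$ modulo $h$, where their difference is $h\dot u$. By the triangle inequality, for all $t'\ge t$,

$$\int_0^h|q^{t'}-q^t|\le h\int_t^{t'}|\dot u| . \tag{16}$$

Third, let $\mu=0$ and $D=S_d(t)-S_d(t+T)$. If a postponement interval meets $[t,t+T]$ in length $\ell$, then (14) gives $k_d\ell^2/(2h^3)\le D$. The number of such intervals is at most $K_T$. Together with (16), this yields

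$$\int_t^{t+T}\big(|\dot u|+|q-q^t|\big)\le K_T\sqrt D,\qquad \delta_k\le K\sqrt D\ \text{ if }[d_k,t_k]\subset[t,t+T]. \tag{17}$$

**Lemma 2 (Convergence criterion).** Let $\mu=0$, and suppose that the hypothesis of either part of Lemma 1 holds. Fix $r>0$. The closed-loop solutions with $S_d(0)\le r$ are uniformly bounded. Suppose further that there are $T>0$ and $\rho<1$ such that all of them satisfy

$$S_d(t+T)\le\rho S_d(t),\qquad t\ge0. \tag{18}$$

Then there is $\kappa>0$ such that each of them satisfies $\mathcal E(t)\le Ke^{-\kappa t}\sqrt{S_d(0)}$ for some pattern $\bar q$ with duty cycle $\bar u$.

*Proof.* By (14), $\eta$ is bounded. Applying (8) with the pattern $q^t$ bounds $x(t)$, and hence also $x(t-h)$.

By (18) and monotonicity of $S_d$, we have $\sqrt{S_d(t)}\le K\varepsilon(t)$, where $\varepsilon(t)=e^{-\kappa t}\sqrt{S_d(0)}$ for some $\kappa>0$. Summing (17) gives $\int_t^\infty|\dot u|\le K\varepsilon(t)$. By (16), $q^t$ converges in $L^1(0,h)$ to a pattern $\bar q$, and

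$$\int_{t-h}^t|q-\bar q|\le K\varepsilon(t).$$

By (12), the duty cycle of $\bar q$ is $\bar u$.

Let $x'$ be the solution with input $\bar q$ and $x'(t-h)=x(t-h)$. By (5), $|x'(t)-x(t)|\le K\varepsilon(t)$. By (8), $|x'(t)-x_{\bar q}(t)|\le K(|\eta(t)|+\varepsilon(t))\le K\varepsilon(t)$. ∎

**Theorem 1 (Input shaping for switched circuits).** Let Assumptions 1–3 hold and let $\mu=0$. For all $k_d,k_i>0$, the rule (13) achieves Objective 1. More precisely, for each $r>0$ there are $K,\kappa>0$ such that

$$\mathcal E(t)\le Ke^{-\kappa t}\sqrt{S_d(0)}\qquad\text{whenever }S_d(0)\le r .$$

In cases (i) and (ii) of Assumption 2, the period $h>0$ is arbitrary.

*Proof.* We verify (18). Let $T\ge3h$, $t'=t+T$ and $D=S_d(t)-S_d(t')$. Let $x^\circ$ be the solution with input $q^t$ that coincides with $x$ on $[t-h,t]$. The state is bounded by Lemma 2, so (5) and (17) give $|x-x^\circ|\le K_T\sqrt D$ on $[t-h,t']$. Applying (7) to $x^\circ$ and $x^\circ(\cdot-h)$, we obtain

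$$\sup_{[t'-2h,\,t']}\big(|\eta|+|y|\big)\le Ke^{-\lambda T}|\eta(t)|+K_T\sqrt D . \tag{19}$$

By Proposition 2(a), each switch has an edge of each sign in $(t'-2h,t']$. The due times of these edges exceed $t'-3h\ge t$. At both edges, (15) gives

$$-s_k\Psi_j'(u_j(t_k))\le|y_j(t_k)|+k_d\delta_k/h^2 .$$

By (17), both $\delta_k$ and $|\Psi_j'(u_j(t_k))-\Psi_j'(u_j(t'))|$ are at most $K_T\sqrt D$. Since both signs occur, $|\nabla\Psi(u(t'))|$ also satisfies a bound of the form (19). By (12),

$$S_d(t')\le Ke^{-2\lambda T}S_d(t)+K_T\big(S_d(t)-S_d(t')\big).$$

Choose $T$ so that $Ke^{-2\lambda T}\le\frac12$. Then (18) holds with $\rho=(K_T+\frac12)/(K_T+1)$. ∎

### C. Input Shaping for the Average Model

We now return to the model of [1]. Let $q$ be a constant in $U$ on $[-h,0)$. For $t\ge0$, define $q(t)\in U$ by

$$k_d\frac{q(t)-q(t-h)}h+\nabla\Psi(q(t))=\mu(t)-y(t). \tag{20}$$

This is a backward-difference version of (1), and a form of extended delayed feedback [10].

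**Theorem 2 (Input shaping for average models).** Let Assumptions 1 and 3 hold, and let $h,k_d,k_i>0$ be arbitrary.

(a) The closed loop (2), (20) has a unique global solution, $q(t)\in U$ for all $t$, and the map $\mu\mapsto\dot u$ is passive.

(b) If $\mu=0$ and Assumption 2(i) or 2(ii) holds, every solution $(x,q)$ converges exponentially to $(\bar x,\bar u)$. In particular, $V(t)\to V^\star$.

*Proof.* The map $q\mapsto k_dq/h+\nabla\Psi(q)$ is a bijection from $U$ onto $\mathbb R^p$ with Lipschitz inverse. On each interval $[lh,(l+1)h)$, therefore, $q(t)$ is a locally Lipschitz function of $x(t)$, given the past. Existence and uniqueness follow step by step, and (3) excludes finite escape.

Let $S_a=S+\frac1h\int_{t-h}^t\Psi(q)$. Convexity gives $\Psi(q(t))-\Psi(q(t-h))\le h\dot u^\top\nabla\Psi(q(t))$. By (11) and (20),

$$\dot S_a\le-|\eta|_{\mathcal R}^2-k_d|\dot u|^2+\mu^\top\dot u,$$

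which proves (a).

For (b), note that $q^t\in\mathcal Q$, so (8) bounds $x$. Put $D=S_a(t)-S_a(t+T)$. Inequality (16) holds for any input. With the Cauchy–Schwarz inequality it gives the first estimate in (17), and (19) follows as before. By (12) and (20), $2k_i\Psi(q)\le|y+k_d\dot u|^2$. Integrating over the last period, we obtain

$$S_a(t+T)\le Ke^{-2\lambda T}S_a(t)+K_TD .$$

Hence $S_a$ decays exponentially.

By (12), $\int_{t-h}^t|q-\bar u|\le K\sqrt{S_a(t)}$. The last step in the proof of Lemma 2, with the constant input $\bar u$ and its periodic solution $\bar x$, gives $|x(t)-\bar x|\le K\sqrt{S_a(t)}$. Finally, multiplying (20) by $q(t)-\bar u$ yields

$$(k_d+hk_i)|q(t)-\bar u|\le k_d|q(t-h)-\bar u|+h|y(t)| .$$

Thus $q$ also converges exponentially. ∎

### D. Circuits with Undamped Modes

Under Assumption 2, as under the hypotheses of [1], the circuit is already stable in open loop. We now drop this assumption, so that the feedback may have to supply all of the damping.

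The difficulty is that $y$ is quadratic in the state. A persistent oscillation can give $y$ a nonzero mean, which might balance $\nabla\Psi(u)$ at a wrong duty cycle. We exclude this for the following class of switches.

**Assumption 4 (Elementary switches).** We have $\mathcal N=0$. For each $j$ there is an affine map $w_j:\mathbb R^n\to\mathbb R^2$, with linear part $W_j$, such that

$$g_j(x)^\top\xi=\det[\,w_j(x),\,W_j\xi\,]\qquad\text{for all }x,\xi . \tag{21}$$

In the converters of Section IV, the entries of $w_j$ are the voltage blocked by the switch and the current that it commutates. By (21),

$$y_j(t)=\frac1h\det[\,w_j(x(t-h)),\,w_j(x(t))\,],$$

so only these two signals need to be measured. Define

$$\omega=\max_{q\in\{0,1\}^p}\|M^{-1/2}J(q)M^{-1/2}\| .$$

This is the largest natural angular frequency of the lossless parts of the circuit configurations.

**Assumption 5 (Frequency and nondegeneracy).** We have $\omega h<\pi/2$, and no pattern has an undamped mode of angle $0$. For every pattern $q$, we have $w_j(x_q(t))\ne0$ at the edges $t$ of switch $j$.

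The last requirement plays the role of [1, Assumption 6], but is imposed only on periodic orbits. We call an undamped mode $\xi$ of a pattern $q$ *hidden* if

$$g_j(x_q(t))^\top\xi(t)=0\quad\text{for every }j\text{ and every edge }t\text{ of switch }j .$$

Every undamped mode of a pattern satisfies $|\vartheta|\le\omega h$. Indeed, $M\dot\xi=J(q)\xi$, so $M^{1/2}\xi/|\xi|_M$ moves on the unit sphere of $\mathbb C^n$ with speed at most $\omega$. Its positions at times $0$ and $h$ are at spherical distance $|\vartheta|$.

The next lemma adapts the classical leading-exponent argument for Wronskians.

**Lemma 3 (Sequences with constant determinant).** Let $w\in\mathbb R^2\setminus\{0\}$ and $\epsilon\ge0$. Let $z_l=\sum_\vartheta c_\vartheta e^{\mathrm i\vartheta l}\in\mathbb R^2$, $l\in\mathbb Z$, be a finite sum with $0<|\vartheta|<\pi/2$. If

$$\det[\,w+\epsilon z_l,\ z_l-z_{l-1}\,]$$

is independent of $l$, then it is zero, and $\det[w,z_l]=0$ for all $l$.

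*Proof.* Exponential sequences with distinct frequencies in $(-\pi,\pi)$ are linearly independent. If $\epsilon=0$, the determinant has no constant term, and its coefficients are $(1-e^{-\mathrm i\vartheta})\det[w,c_\vartheta]$. Both claims follow.

Let $\epsilon>0$ and write $w+\epsilon z_l=(a_l,b_l)$. The hypothesis says that $a_{l-1}b_l-a_lb_{l-1}$ is constant. If the sequences $a$ and $b$ are linearly dependent, all points $(a_l,b_l)$ lie on one line through the origin. This line contains their mean $w$, and both claims follow.

Suppose that $a$ and $b$ are independent. Their complex span has a basis $\phi,\psi$ with distinct highest frequencies $\alpha>\alpha'$. The sequence $\phi_{l-1}\psi_l-\phi_l\psi_{l-1}$ is a multiple of $a_{l-1}b_l-a_lb_{l-1}$, so it is constant. Its frequencies lie in $(-\pi,\pi)$. The coefficient at frequency $\alpha+\alpha'$ is the product of the two leading coefficients and $e^{-\mathrm i\alpha}-e^{-\mathrm i\alpha'}$, which is nonzero. Therefore $\alpha'=-\alpha$ and $\alpha>0$.

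The span is closed under conjugation and contains no frequency above $\alpha$. Hence it contains no frequency below $-\alpha$, and $\psi$ is a multiple of $e^{-\mathrm i\alpha l}$. The span is then generated by $e^{\pm\mathrm i\alpha l}$. So $a$ and $b$ have mean zero, contradicting $w\ne0$. ∎

**Theorem 3 (Input shaping without damping hypotheses).** Let Assumptions 1 and 3–5 hold, let $\mu=0$, and let $k_d,k_i>0$ be arbitrary. The rule (13) achieves Objective 1, for all initial states and initial patterns, if and only if no pattern with duty cycle $\bar u$ has a hidden mode. In that case the estimate of Theorem 1 holds.

*Proof. Necessity.* Suppose that a pattern $q$ with duty cycle $\bar u$ has a hidden mode. Let $\xi$ be a nonzero real or imaginary part of it, and put $x=x_q+\xi$. Fix an edge $t$ of switch $j$. By (21), all vectors $W_j\xi(t+lh)$ are parallel to $w_j(x_q(t))\neq0$. The same is then true of $w_j(x(t+lh))$, so $y_j$ vanishes at all edges of switch $j$.

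Since $u=\bar u$, no edge is postponed, and $(x,q)$ is a closed-loop solution. The difference $\xi-\xi(\cdot-h)$ solves (6) and is annihilated by $\mathcal R$, so its $M$-norm is constant. It is nonzero because there is no mode of angle $0$. Thus $x$ approaches no $h$-periodic function.

*Sufficiency.* Fix $r>0$. By Lemmas 1(b) and 2, the solutions with $S_d(0)\le r$ are uniformly bounded, and it remains to prove (18). We argue by contradiction using limiting solutions, a standard device for switched systems (see, e.g., [15]).

If (18) fails for every $T$ and $\rho$, then after time shifts there are solutions $(x_m,q_m)$ with

$$0<\epsilon_m^2:=S_{d,m}(0)\le r,\qquad S_{d,m}(0)-S_{d,m}(m)\le\epsilon_m^2/m .$$

*Step 1: a limiting motion.* By (17), on each bounded interval of $[0,\infty)$ the integrals of $|\dot u_m|$ and $|q_m-q_m^0|$ are $o(\epsilon_m)$. So are the postponements contained in that interval. Put

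$$\zeta_m=\eta_m/\epsilon_m,\qquad \sigma_m=\nabla\Psi(u_m)/\epsilon_m .$$

Both are bounded, the second by (12) and the Lipschitz property of $\nabla\Psi$. Pass to a subsequence along which $\epsilon_m\to\epsilon\ge0$, $q_m^0\to q\in\mathcal P$, and $x_m(-h)$, $\zeta_m(0)$, $\sigma_m(0)$ converge.

Then $q_m\to q$ locally in $L^1$. By (5), $x_m$ converges locally uniformly on $[-h,\infty)$ to a bounded solution $x$ with input $q$. Also, $\sigma_m$ converges locally uniformly to a constant $\sigma$. Moreover,

$$M\dot\zeta_m=A(q_m(t-h))\zeta_m+g(x_m)\dot u_m/\epsilon_m ,$$

and the last term tends to zero locally in $L^1$. So $\zeta_m$ converges locally uniformly to a solution $\zeta$ of (6). By (14), $\mathcal R\zeta\equiv0$. From (10) and (12),

$$x(t)-x(t-h)=h\epsilon\zeta(t),\qquad |\zeta(0)|_M^2+|\sigma|^2/k_i\ge2 . \tag{22}$$

Let $t>h$ be an edge of switch $j$ in $q$, with sign $s$. By $L^1$ convergence, it is a limit of edges of the same switch and sign in $q_m$, and their due times are eventually positive. Dividing (15) by $\epsilon_m$ and passing to the limit gives

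$$\beta_j(t):=s\big(g_j(x(t))^\top\zeta(t)+\sigma_j\big)\ge0 . \tag{23}$$

*Step 2: a monotone quantity.* Consider the bounded function

$$E=\zeta^\top f(x,q)+\sigma^\top q .$$

Between edges, both $\zeta$ and $\dot x$ solve (6), and $f(x,q)=M\dot x$. Hence $\dot E=-2\zeta^\top\mathcal R\dot x=0$. At an edge of switch $j$, the input $q_j$ jumps by $-s$, so $E$ jumps by $-\beta_j$. Simultaneous jumps add, because $f$ is affine in $q$. By (23), the numbers $\beta_j(t)$ are therefore summable over all edges $t>h$.

*Step 3: decomposition into modes.* The complex solutions of (6) that are annihilated by $\mathcal R$ on $[0,\infty)$ form a finite-dimensional space. The shift by $h$ acts on it isometrically, and hence unitarily. Thus $\zeta=\sum_\vartheta\zeta_\vartheta$ is a finite, possibly empty, sum of undamped modes with distinct angles. These angles satisfy $0<|\vartheta|\le\omega h<\pi/2$. The real solution

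$$\xi=\sum_\vartheta\frac{h\,\zeta_\vartheta}{1-e^{-\mathrm i\vartheta}}$$

of (6) satisfies $\xi(t)-\xi(t-h)=h\zeta(t)$. By (22), $x-\epsilon\xi$ is $h$-periodic, so $x=x_q+\epsilon\xi$.

*Step 4: the contradiction.* Fix an edge $t>h$ of switch $j$, with sign $s$. Put $w=w_j(x_q(t))$ and $z_l=W_j\xi(t+lh)$. By (21),

$$sh\,\beta_j(t+lh)=\det[\,w+\epsilon z_l,\ z_l-z_{l-1}\,]+h\sigma_j,\qquad l\ge0 .$$

The right-hand side is a finite sum of unimodular exponentials in $l$, and it tends to zero by Step 2. Taking Cesàro means against each exponential shows that it vanishes identically. Lemma 3 now gives $\sigma_j=0$ and $g_j(x_q(t))^\top\xi(t+lh)=0$ for all $l$.

This holds for all switches and all their edges. Since $\sigma=0$, we have $\nabla\Psi(u_m(0))\to0$, so $q$ has duty cycle $\bar u$. By independence of the exponentials, every mode $\zeta_\vartheta$ is hidden. By hypothesis there is no such mode, so $\zeta=0$. This contradicts (22). ∎

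**Remark 3 (Meaning of hidden modes).** Moving an edge of switch $j$ by $\delta$ changes the state by $s\delta M^{-1}g_j$ to first order. If $\xi$ is hidden, the quantity $\xi^*M\chi$ is constant along every solution $\chi$ of (6) and is unaffected by these changes. The linearized period map at that pattern then cannot be stabilized by any feedback acting on the edge times.

### E. Small Switching Periods

In this subsection $\mathcal N=0$ and $\mu=0$, and the constants in $O(\cdot)$ are independent of $h$. Over one period of a pattern with duty cycle $u$,

$$x(t+h)=x(t)+hM^{-1}f(x(t),u)+O(h^2), \tag{24}$$

where the remainder is an affine function of $x(t)$ with coefficients $O(h^2)$, uniformly over patterns.

**Proposition 3 (Relation to the average closed loop).**

(a) Let $A(\bar u)$ be nonsingular. Then $\sup_t|x_{\bar q}(t)-\bar x|=O(h)$ as $h\to0$, uniformly over patterns $\bar q$ with duty cycle $\bar u$. If $\Gamma$ is independent of $q$, every $h$-periodic solution under such a pattern has mean exactly $\bar x$, for every $h$.

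(b) Fix $x(-h)=x_0$ and $u(0)=u_0\in U$. On bounded time intervals, the pair $(x,u)$ generated by (13) is within $O(h)$ of the solution of

$$M\dot X=f(X,v),\qquad k_d\dot v=-\nabla\Psi(v)-g(X)^\top\dot X,\qquad (X,v)(0)=(x_0,u_0).$$

*Proof.* The first claim of (a) follows by solving the fixed-point equation of (24). The second follows by averaging (2) over a period.

For (b), let $F(x,u)=\nabla\Psi(u)+g(x)^\top M^{-1}f(x,u)$. By (3), $x$ and $\dot x$ are bounded on bounded intervals, uniformly for $h\le1$. Hence $S_d(0)$ is bounded, and $u$ stays in a fixed compact subset of $U$. Likewise $X$ is bounded on bounded intervals, and $v$ stays in a compact subset of $U$ because $\frac12|\dot X|_M^2+\Psi(v)$ is nonincreasing.

We have $M\eta=f(x,u)+O(h)$, and so $e=F(x,u)+O(h)$. By (15), $\delta_k=O(h^2)$. A cycle $[t_k,t_{k+2}]$ of switch $j$ therefore has length $h+O(h^2)$, and $(x,u)$ varies by $O(h)$ on it. Its last two edges have opposite signs, so (15) shows that $u_j$ changes by

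$$\frac{s_{k+1}\delta_{k+1}+s_{k+2}\delta_{k+2}}h=-\frac h{k_d}F_j(x(t_k),u(t_k))+O(h^2).$$

Summing over cycles gives $u(t)=u_0-k_d^{-1}\int_0^tF(x,u)+O(h)$. Integrating $\eta$ gives $x(t)=x_0+\int_0^tM^{-1}f(x,u)+O(h)$. Gronwall's inequality completes the proof. ∎

**Corollary 1 (A test on the average model).** Let Assumptions 1, 3 and 4 hold. Suppose that, for all $u\in\overline U$ and all $j$, the matrix $A(u)$ is nonsingular and $w_j(-A(u)^{-1}b(u))\ne0$. If the pair $(M^{-1}A(\bar u),M^{-1}g(\bar x))$ is stabilizable, then (13) achieves Objective 1 for all $h<h_0$. Here $h_0>0$ is independent of the gains and of the initial condition.

*Proof.* By (24), $(\Phi_q-\mathbb I)/h=M^{-1}A(u)+O(h)$ and $x_q=-A(u)^{-1}b(u)+O(h)$, uniformly over patterns. So Assumption 5 holds for small $h$.

Suppose that patterns with duty cycle $\bar u$ have hidden modes $\xi_m$ for periods $h_m\to0$. Normalize $|\xi_m(0)|=1$. Since $|\vartheta_m|\le\omega h_m$, we may assume that $\xi_m(0)\to\xi\neq0$ and $\vartheta_m/h_m\to\nu$. In the limit,

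$$A(\bar u)\xi=\mathrm i\nu M\xi,\qquad\mathcal R\xi=0,\qquad g(\bar x)^\top\xi=0 .$$

Then $\xi^\top M$ is a left eigenvector of $M^{-1}A(\bar u)$ with eigenvalue $-\mathrm i\nu$, and it annihilates $M^{-1}g(\bar x)$. This contradicts stabilizability, so Theorem 3 applies for small $h$. ∎

**Remark 4 (Robustness).** The controllers (13) and (20) depend on the load only through $\bar u$, as does (1). For the converters below with $R=0$, this value is determined by $V_s$ and $V^\star$. For $R>0$ it generally depends on the load, and we do not remove that limitation.

## IV. Application to DC-DC Power Converters

For the individual converters we take $V_s\neq0$, $R,G\ge0$, an arbitrary constant $I_\ell$, and $\mathcal N=0$ unless stated otherwise. The duty limits are arbitrary in $(0,1)$, subject to $\bar u\in U$.

### A. Buck Converter

The switched equations are

$$L\dot I=-RI-V+qV_s,\qquad C\dot V=I-GV-I_\ell .$$

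Assumption 4 holds with $w=(V_s,I)$.

**Corollary 2 (Input shaping for the buck converter).** For all positive gains, (13) achieves Objective 1 if $R+G>0$, or if $R=G=0$ and $h<\frac\pi2\sqrt{LC}$. The limiting mean voltage is exactly $V^\star$.

*Proof.* Since $\det A=RG+1$, Theorem 1 covers the first case.

In the second case, $\omega=1/\sqrt{LC}$. In the coordinates $(\sqrt LI,\sqrt CV)$, the transition matrix over any period is a rotation by $\omega h\in(0,\pi/2)$. Also $w\ne0$, so Assumption 5 holds. The real and imaginary parts of an eigenvector of this rotation span the plane. They cannot both be orthogonal to a nonzero real vector, and $g=(V_s,0)\ne0$. Hence no mode is hidden, and Theorem 3 applies.

The last claim is Proposition 3(a). ∎

### B. Boost Converter

The switched equations are

$$L\dot I=-RI-(1-q)V+V_s,\qquad C\dot V=(1-q)I-GV-I_\ell .$$

Assumption 4 holds with $w=(V,I)$, and

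$$y(t)=\frac{I(t)V(t-h)-V(t)I(t-h)}h .$$

**Corollary 3 (Input shaping for the boost converter).** For all positive gains, (13) achieves Objective 1 if $R+G>0$, or if $R=G=0$ and $h<\frac\pi2\sqrt{LC}$.

*Proof.* Since $\det A(u)=RG+(1-u)^2>0$, Theorem 1 covers the first case.

Let $R=G=0$ and use the coordinates $(\sqrt LI,\sqrt CV)$. While $q=0$, the state rotates about $c=(\sqrt LI_\ell,\sqrt CV_s)$ through the angle $(1-u)h/\sqrt{LC}\in(0,\pi/2)$. While $q=1$, it is translated by

$$d=uh\big(V_s/\sqrt L,\,-I_\ell/\sqrt C\big),$$

which is nonzero and orthogonal to $c$. In particular, there is no mode of angle $0$.

The two edge points of a periodic orbit differ by $d$ and are equidistant from $c$. If one of them were the origin, we would have $|c|^2=|c\pm d|^2=|c|^2+|d|^2$, which is impossible. Thus $w\ne0$ and $g=(V,-I)\ne0$ at both edges. As for the buck converter, no mode is hidden, and Theorem 3 applies. ∎

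When $R=G=0$, the distance $|x-x_q|_M$ is constant under any fixed pattern. The convergence in this case is therefore due entirely to the feedback.

**Remark 5 (Discontinuous conduction).** A diode that enforces $I\ge0$ is modeled by taking $\mathcal N$ to be the normal cone of $\{I\ge0\}$. For $R,G>0$, Theorem 1 gives convergence to a periodic orbit even if the current vanishes during part of each period. The voltage estimate of Proposition 3 is not claimed for this case.

### C. DC Networks

Consider the network of [1, Section IV-C], now with binary switches. It consists of buck and boost converters with positive load conductances, joined by inductive lines with positive resistances.

**Corollary 4 (Input shaping for DC networks).** For every common period $h>0$ and all positive gains, (13) achieves Objective 1 for this network. Each converter uses only its own current and voltage, and the pulses need not be synchronized.

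*Proof.* Here $G>0$. If $A(u)\xi=0$, then $\mathcal R\xi=0$, so the voltage and line-current components of $\xi$ vanish. In each capacitor equation, the converter current has coefficient $1$ or $1-u_j>0$. Hence the converter currents vanish as well, and Assumption 2(ii) holds. Each $y_j$ is the local output given above for the corresponding converter. ∎

## V. Conclusions and Future Works

The storage function behind input shaping gives an exact dissipation inequality for the switched circuit once it is evaluated on moving averages. Two conclusions follow.

1. Under the original damping hypotheses, imposed on the duty range, postponing commutations gives exponential convergence from every initial state, for all gains and periods, without differentiation.
2. Under Assumptions 4 and 5, the damping hypotheses can be dropped. Hidden modes are then the only obstruction.

The analysis assumes exact measurements, a known steady-state duty cycle and a common period for all switches. Measurement noise, unequal periods and constant power loads, which are not monotone, remain to be studied. We also do not know whether the bound $\omega h<\pi/2$ in Theorem 3 is optimal.

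## Appendix

### A. Buck–Boost Converter

The switched equations are

$$L\dot I=-RI-(1-q)V+qV_s,\qquad C\dot V=(1-q)I-GV-I_\ell .$$

In the variables $(I,V+V_s)$ they become the boost equations with load current $I_\ell-GV_s$. Corollary 3 therefore holds unchanged, with $w=(V+V_s,I)$.

### B. Ćuk Converter

The switched equations are

$$L_1\dot I_1=V_s-(1-q)V_1,\qquad L_2\dot I_2=-qV_1-V_2,$$

$$C_1\dot V_1=(1-q)I_1+qI_2,\qquad C_2\dot V_2=I_2-G_2V_2,$$

with $G_2>0$ and $w=(V_1,I_1-I_2)$. Neither the resistance matrix nor the conductance matrix is positive definite.

**Corollary 5 (Input shaping for the Ćuk converter).** If $h\le\pi\sqrt{L_1C_1}$, then (13) achieves Objective 1 for all positive gains.

*Proof.* An undamped mode has $\xi_{V_2}=0$. The fourth equation gives $\xi_{I_2}=0$, and the second gives $q\,\xi_{V_1}=0$. Hence $\xi_{V_1}$ vanishes at both ends of each maximal interval on which $q=0$. On that interval $L_1C_1\ddot\xi_{V_1}=-\xi_{V_1}$, and its length is less than $\pi\sqrt{L_1C_1}$. So $\xi_{V_1}$ vanishes there, and so does $\xi_{I_1}=C_1\dot\xi_{V_1}$. Thus $\xi=0$, a contradiction. Assumption 2(iii) holds, and Theorem 1 applies. ∎

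A half-period bound of the same form appears in the analysis of a switched inverter in [15].
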